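# Sequence to Rarer Sequence: How Far Continuous Revision Can Leave the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Mueller, Gifford & Jaakkola (2017) revise a sequence by moving its latent code within an ellipsoid defined by the variational posterior. We ask whether errors that are rare under the prior remain rare after this move. The answer depends on which covariances the encoder may output. When these come from a linear space of matrices, we prove that revision concentrates the codes by a bounded amount if and only if the positive semidefinite matrices in that space form a finitely generated cone. For isotropic covariances, the worst case at radius $R$ in dimension $d$ is $\Gamma=d\operatorname{arsinh}(R/(2\sqrt d))$ nats, to leading order once $R\gg\log(2d)$. For diagonal covariances it is at most $13\Gamma$. For every cone that is not finitely generated, including full covariances in two dimensions, a random Besicovitch construction makes it infinite, even with a linear outcome-predictor and a nearly optimal variational bound.

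## Introduction

A variational autoencoder (VAE) lets us optimize discrete sequences by continuous methods. The REVISE procedure of Mueller et al. (2017) encodes a sequence as a Gaussian posterior, maximizes a predicted outcome $F$ over a level set of that posterior, and decodes the maximizer. Part of the reason for using a VAE is that its posteriors together fill out the prior, so the optimizer should not encounter regions that were neglected in training.

Training, however, controls only averages. For example, the invariance loss of Mueller et al. is a mean squared error under the prior, whereas their guarantee of improvement assumes that this error is small at every point of a ball. To pass from averages to a guarantee, we need to know that revised codes cannot collect in a set of tiny prior probability.

This leads to our question. *Suppose the posteriors average to nearly the prior, and each is moved by at most $R$ of its own standard deviations. How far from the prior can their average be afterward?*

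One might expect the answer $R^2/2$, the relative entropy between a Gaussian and its translate. The true answer can be much smaller, much larger, or infinite. In particular, diagonal covariances, usually chosen for computational convenience, provide a guarantee that disappears once a single pair of latent coordinates may be freely correlated.

## Related Work

Latent optimization is known to reach regions where decoding is unreliable (Gómez-Bombarelli et al., 2018), and Notin et al. (2021) use decoder uncertainty to avoid them. We study what can happen when the encoded data already match the prior.

When all posteriors share one covariance, our question concerns the continuity of entropy under Gaussian smoothing. Polyanskiy & Wu (2016) proved such continuity with constants that depend on second moments. The HWI inequality of Otto & Villani (2000) gives the bound $R\sqrt d$. We replace this by $\Gamma\le R\sqrt d/2$, which grows only logarithmically in $R$ and has the optimal leading constant. Those earlier inequalities do not give a uniform bound when the noise covariance depends on the input, and to our knowledge that case has not been classified.

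Our upper bounds use the maximal theorem of Rota (1962) and Stein (1970), iterated as in Jessen et al. (1935). The matching examples combine soft covering (Wyner, 1975) with partial shrinkage toward a codeword, an idea familiar from Costa (1983). The unbounded examples adapt the geometry used by Fefferman (1971), in which disjoint thin rectangles overlap heavily after sliding along their long axes. Analyzing such sets through random trees goes back to Peres & Solomyak (2002) and Bateman & Katz (2008). Here we must also make Gaussians average to the prior, confine their overlap to a prescribed tail, and stay within a given covariance family.

## Methods

### Encoders

Let $X\sim p_X$ take finitely many values, as it does for sequences of bounded length. The encoder outputs $q_E(z\mid x)=N(\mu_x,\Sigma_x)$ on $\mathbb R^d$, and the prior is $p_Z=N(0,\mathbf I)$. With $N$ an independent standard Gaussian, the code $Z=\mu_X+\Sigma_X^{1/2}N$ has density $q_Z$. We define the *gap*

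$$G=\mathrm{KL}(q_Z\,\|\,p_Z).$$

The expected VAE loss is at least $H(X)+G$, with equality for the best decoder (cf. Hoffman & Johnson, 2016). A nearly optimal VAE therefore has a small gap.

Fix a linear space of symmetric matrices that contains a positive definite matrix, and let $\mathcal C$ be its cone of positive semidefinite members. The encoder may output any positive definite $\Sigma_x\in\mathcal C$. This covers isotropic, diagonal, block-diagonal, banded, Toeplitz and full covariances.

### Revised Codes

The level sets of $q_E$ are ellipsoids, which we index by their radius $R>0$. Revision computes

$$z_x^*\in\operatorname*{argmax}_{\|\Sigma_x^{-1/2}(z-\mu_x)\|\le R}F(z),\qquad Z^*=z_X^*+\Sigma_X^{1/2}N. \tag{1}$$

We call the feasible ellipsoid the *trust region*. Our upper bounds hold for any choice of $z_x^*$ in it, so they cover inexact optimization and smaller radii that vary with $x$.

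REVISE itself decodes $z_x^*$, whereas we add back the posterior noise that the decoder saw in training. Some noise is necessary for our question, because a decoder can be altered at finitely many points without changing any average over $q_Z$ or $p_Z$.

Let $q^*$ be the density of $Z^*$ and let $G^*=\mathrm{KL}(q^*\,\|\,p_Z)$. By data processing, every set $B$ satisfies

$$\Pr(Z^*\in B)\le\frac{G^*+\log2}{\log(1/p_Z(B))}. \tag{2}$$

For instance, the set where the invariance error exceeds $t$ has prior probability at most $\mathcal L_{\rm inv}/t^2$, where $\mathcal L_{\rm inv}$ is the invariance loss. A bound on $G^*$ thus turns a training loss into a guarantee for revisions.

Writing $h$ for differential entropy, we have

$$G^*=G+\Delta+\tfrac12\mathbb E\big[\|z_X^*\|^2-\|\mu_X\|^2\big],\qquad \Delta=h(Z)-h(Z^*). \tag{3}$$

The last term measures drift into the tails of the prior. It is easy to monitor, and at bounded gap it vanishes with the Euclidean size of the trust regions. The quantity to understand is the *concentration* $\Delta$.

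## Theoretical Properties of Revised Codes

Proofs appear in the Supplementary Material. Throughout,

$$\Gamma=d\operatorname{arsinh}\frac{R}{2\sqrt d}.$$

This is about $R\sqrt d/2$ when $R\ll\sqrt d$, and about $d\log(R/\sqrt d)$ when $R\gg\sqrt d$. We begin with the following assumption.

**(A1)** There are positive semidefinite matrices $A_1,\dots,A_m$ whose nonnegative combinations form $\mathcal C$.

Isotropic covariances satisfy (A1) with $m=1$, and diagonal covariances with $m=d$.

**Theorem 1.** *Under (A1), every encoder and every revision satisfy*

$$\Delta\le\Gamma+m\big[2+\log(1+\Gamma/m)\big].$$

*If $\Sigma_x$ does not depend on $x$, then $\Delta\le\Gamma$.*

The bound does not involve the number of sequences or the range of the variances. If the covariances are isotropic and $F$ is a nonconstant linear function, all codes move in one direction. Conditioning on the orthogonal component of $Z$ then lets us apply Theorem 1 with $d=m=1$, so $\Delta$ is at most about $\log R$ in every dimension.

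For diagonal covariances, the additive term in Theorem 1 is wasteful at small radii. A different argument removes it.

**Theorem 2.** *For diagonal covariances, $\Delta\le6R\sqrt d$ and $\Delta\le13\Gamma$.*

The next result shows that a small gap does not substantially improve these bounds. A *model* consists of $p_X$, an encoder, and a predictor $F$.

**Theorem 3.** *Let $\delta\in(0,1)$ and $e_d=1+\sqrt d\log(3\sqrt d/\delta)$. There are models with $G\le\delta$ and trust regions of arbitrarily small diameter such that:*

*i. all posteriors share one isotropic covariance, and $G^*\ge\Gamma-e_d$;*

*ii. for $d\ge2$, the covariances are diagonal, $F$ is linear, and $G^*\ge c\Gamma-e_d$, where $c>0$ is an absolute constant.*

For fixed $\delta$, we have $e_d=o(\Gamma)$ whenever $R/\log(2d)\to\infty$. In this regime the worst-case concentration is $(1+o(1))\Gamma$ for isotropic covariances and of order $\Gamma$ for diagonal ones. Part ii shows that a linear predictor no longer helps in the diagonal case, because unequal variances can steer the revision.

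We now turn to all remaining families.

**(A2)** The cone $\mathcal C$ is not finitely generated.

The members of a finitely generated cone have only finitely many different ranges. Hence (A2) holds for full and tridiagonal covariances when $d\ge2$, for block-diagonal covariances with a nontrivial block, and for Toeplitz covariances when $d\ge3$. Let $\Phi$ denote the standard normal distribution function.

**Theorem 4.** *Under (A2), for all $R>0$ and $\beta,\epsilon\in(0,1)$, there is a model with linear $F$ and trust regions of arbitrarily small diameter, and a set $B$, such that*

$$p_Z(B)\le\epsilon,\qquad \Pr(Z^*\in B)\ge\Phi\big(\Phi^{-1}(\beta)+R\big), \tag{4}$$

*and $G\le\beta\log(1+20\beta/\epsilon)$. Conversely, for any Gaussian encoder, (4) implies $G\ge\beta\log(\beta/(e\epsilon))$.*

For $\epsilon\le\beta$, the two bounds on $G$ agree up to a constant factor inside the logarithm.

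Now fix $\delta>0$, take $\epsilon=e^{-\delta/\beta}$, and let $\beta\to0$. Eventually $G\le\delta$, while (2) gives

$$G^*\ge\frac{\delta}{\beta}\,\Phi\big(\Phi^{-1}(\beta)+R\big)-\log2\longrightarrow\infty.$$

Together with (3) and Theorem 1, this proves the classification.

**Corollary 1.** *For any $R,\delta>0$, the supremum of $\Delta$ over models with $G\le\delta$ is finite if and only if $\mathcal C$ is finitely generated.*

The posteriors in Theorem 4 are extremely thin. In the plane we can quantify how thin they must be.

**Proposition 1.** *If $d=2$ and every $\Sigma_x$ has condition number at most $\kappa\ge3$, then $\Delta\le2\Gamma+2\log\log\kappa+C$ for an absolute constant $C$.*

## Examples

The simulation study of Mueller et al. uses $d=128$, and its main setting corresponds to $R^2\ge20000$. At $R^2=20000$, each posterior moves by as much as $R^2/2=10000$ nats. Yet Theorem 1 limits the concentration to 742 nats for diagonal covariances and 332 nats for isotropic ones. Theorem 3 gives a model with $G\le0.01$ and $G^*\ge231$. At this radius, therefore, a worst-case guarantee through (2) requires extremely small training errors.

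Next take $d=2$, $R=10$, $G\le10^{-6}$ and negligible drift, and consider sets of prior probability at most $\exp(-10^6)$. With diagonal covariances, such a set receives less than a $2\cdot10^{-5}$ fraction of the revised codes. With full covariances, Theorem 4 at $\beta=10^{-12}$ shows that it can receive 99.8% of them.

## Discussion

How well a posterior trust region keeps revisions near the prior depends on the shapes of all the posteriors together. For linear covariance families, a uniform guarantee exists exactly when finitely many shapes generate the rest.

Our results concern the randomized revision (1). The lower bounds are worst-case constructions, and we do not claim that training produces them. We leave open the optimal constant for diagonal covariances and the dependence on the condition number when $d\ge3$.

# Supplementary Material

We write $\rho=e^{\Gamma/d}$, so that $\rho-\rho^{-1}=R/\sqrt d$.

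## S1. Proofs of the Upper Bounds

Let $u=\Sigma_X^{-1/2}(z_X^*-\mu_X)$, so that $\|u\|\le R$. For positive semidefinite $A$, define

$$H_Af(z)=\mathbb Ef(z+A^{1/2}N),\qquad \mathcal M_Af=\sup_{t\ge0}H_{tA}f.$$

We use the maximal theorem for symmetric Markov semigroups, with the constant given by Rota's dilation and Doob's inequality (Stein, 1970, Chapter IV). For lower semicontinuous $f\ge0$ and $p>1$,

$$\|\mathcal M_Af\|_{L^p(\mathbb R^d)}\le\frac p{p-1}\|f\|_{L^p(\mathbb R^d)}. \tag{5}$$

### Proof of Theorem 1

Since $\Delta$ depends only on the two marginal laws, we may choose the coupling. Generate $Z^*$ with a standard Gaussian $N'$ whose coordinatewise correlation with $N$ is $\rho^{-2}$. Then

$$\mathbb E\|u+N'-N\|^2\le R^2+2d(1-\rho^{-2})=d\tau,\qquad \tau=\rho^2-\rho^{-2}.$$

Given $(X,Z)$, the law of $Z^*$ is Gaussian with covariance $(1-\rho^{-4})\Sigma_X$. Its expected relative entropy with respect to $N(Z,\tau\Sigma_X)$ is

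$$\frac d2\log\frac{\tau}{1-\rho^{-4}}-\frac d2+\frac{\mathbb E\|u+N'-N\|^2}{2\tau}\le d\log\rho=\Gamma.$$

Fix $\theta\in(0,1]$. Apply $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$ to these conditional laws, with $f=\theta\log q^*$. This gives

$$-\theta h(Z^*)\le\Gamma+\mathbb E\log g(Z)$$

for any function $g$ that dominates $H_{\tau\Sigma_x}[(q^*)^\theta]$ for every $x$. By Jensen's inequality, $\mathbb E\log(g^{1/\theta}/q_Z)(Z)\le\log\int g^{1/\theta}$. Therefore

$$\Delta\le\frac\Gamma\theta+\log\int g^{1/\theta}. \tag{6}$$

If $\Sigma_x=\Sigma$ is constant, take $\theta=1$ and $g=H_{\tau\Sigma}q^*$, which integrates to one.

In general, $H_{A+B}=H_AH_B$, so under (A1) we may take $g=\mathcal M_{A_1}\cdots\mathcal M_{A_m}[(q^*)^\theta]$. Applying (5) $m$ times with $p=1/\theta$ yields

$$\Delta\le\frac1\theta\Big[\Gamma+m\log\frac1{1-\theta}\Big].$$

At $\theta=\Gamma/(\Gamma+m)$, the right side equals $\Gamma+m+m(1+m/\Gamma)\log(1+\Gamma/m)$. The claim follows from $\log(1+x)\le x$. □

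### Proof of Theorem 2

Let $Z_s=\mu_X+\Sigma_X^{1/2}(su+N)$ have density $q_s$, for $0\le s\le1$. These are finite Gaussian mixtures, so we may differentiate under the integral. Gaussian integration by parts gives

$$\frac{\mathrm d}{\mathrm ds}h(Z_s)=-\sum_i\mathbb E[u_iN_i\log q_s(Z_s)]=-2\sum_i\mathbb E[u_iN_iY_i],$$

where

$$Y_i=\log\frac{\sqrt{q_s(Z_s)}}{a_i},\qquad a_i=\mathbb E\big[\sqrt{q_s(Z_s)}\mid X,(N_j)_{j\ne i}\big].$$

The second equality holds because $u_i$ and $a_i$ are independent of $N_i$.

Since $\mathbb Ee^{Y_i}=1$, we have $\Pr(Y_i>t)\le e^{-t}$, and so $\|(Y_i)_+\|_2^2\le2$.

For the negative part, observe that the $N(0,1)$ density is at most $\sqrt2e^{n^2/2}$ times the $N(n,2)$ density. As $\Sigma_X$ is diagonal, this implies

$$a_i\le\sqrt2\,e^{N_i^2/2}\,(\mathcal M_i\sqrt{q_s})(Z_s),\qquad \mathcal M_i=\mathcal M_{e_ie_i^\top}.$$

Put $V_i=\log(\mathcal M_i\sqrt{q_s}/\sqrt{q_s})(Z_s)$. By (5), $\mathbb Ee^{2V_i}\le4$, so $\Pr(V_i>\log2+t)\le e^{-2t}$. Hence

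$$\|(Y_i)_-\|_2\le\tfrac12\log2+\tfrac12\|N_i^2\|_2+\|(V_i)_+\|_2\le\tfrac32\log2+\tfrac{\sqrt3}2+\tfrac1{\sqrt2}<2.62.$$

It follows that $\|Y_i\|_2\le3$. By Cauchy–Schwarz, the derivative is at most $6\sum_i\|u_i\|_2\le6R\sqrt d$ in absolute value. This proves the first bound.

If $R\le\sqrt d$, then $\Gamma\ge0.48R\sqrt d$, and the second bound follows from the first. If $R>\sqrt d$, then $\Gamma\ge0.48d$, and it follows from Theorem 1. □

### Proof of Proposition 1

Rotating $\Sigma_x$ through an angle at most $\kappa^{-1/2}$ changes it by a bounded factor in the semidefinite order. So each kernel $N(0,\tau\Sigma_x)$ is bounded by a constant multiple of a Gaussian density whose axes lie among $n=O(\sqrt\kappa)$ equally spaced directions. That Gaussian is a mixture of uniform densities on centered rectangles with the same axes.

The maximal operator over rectangles in $n\ge2$ equally spaced directions has norm $O(\log n)$ on $L^2(\mathbb R^2)$ (Strömberg, 1978; Katz, 1999). Now apply (6) with $\theta=1/2$. □

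## S2. Auxiliary Lemmas

We build the examples on a torus $\mathbb R^d/\Lambda$, equipped with its uniform probability measure $|\cdot|$. A *periodic model* consists of:

- a random pair $(\mu,\Sigma)$, with $\mu$ in the torus and $\Sigma$ in a compact set of positive definite members of $\mathcal C$;
- a predictor $F$ that is linear or $\Lambda$-periodic;
- a maximizer $z^*$ as in (1).

Let $\psi,\psi^*$ be the densities of $Z,Z^*$ on the torus, and write $\mathrm{KL}(\psi)=\int\psi\log\psi$.

**Lemma 1.** *Given a periodic model, a Borel set $B_0$ in the torus, and $\eta>0$, there is a finite model with covariances in $\mathcal C$ and trust regions of diameter at most $\eta$, and a set $B\subset\mathbb R^d$, such that*

$$G\le\mathrm{KL}(\psi)+\eta,\quad G^*\ge\mathrm{KL}(\psi^*)-\eta,\quad p_Z(B)\le|B_0|+\eta,\quad q^*(B)\ge\int_{B_0}\psi^*-\eta.$$

*Its predictor and covariances are rescalings of the original ones.*

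*Proof.* First replace the law of $(\mu,\Sigma,z^*)$ by a large empirical sample. The wrapped Gaussian densities are uniformly bounded and equicontinuous, so $\psi$ and $\psi^*$ change by arbitrarily little in supremum norm.

Lift the means to a bounded fundamental cell $\Omega$ of volume $V$, and let $Y=\mu+\Sigma^{1/2}N\in\mathbb R^d$. For small $s>0$, let $W$ be an independent standard Gaussian conditioned on $\|W\|\le1/s$. Define $\ell\in\Lambda$ by $W/s\in\ell+\Omega$. The new model has mean $s(\ell+\mu)$, covariance $s^2\Sigma$, and predictor $F(\cdot/s)$. Thus $Z=s(\ell+Y)$.

Separating $\ell+Y$ into its cell and its position in the cell gives

$$h(\ell+Y)\ge H(\ell)+\log V-\mathrm{KL}(\psi)\ge h(W/s)-\mathrm{KL}(\psi).$$

So $h(Z)\ge h(W)-\mathrm{KL}(\psi)$. As $s\to0$, we have $h(W)\to h(p_Z)$ and $\mathbb E\|Z\|^2\to d$, which proves the bound on $G$.

The map $z\mapsto z/s \bmod\Lambda$ sends $q^*$ to $\psi^*$, and sends $p_Z$ to a density that tends uniformly to one. Data processing gives the bound on $G^*$. Finally, take $B$ to be the preimage of $B_0$. □

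**Lemma 2.** *Under (A2), after a linear change of latent coordinates, there are smooth maps $L(b)\in\mathbb R^{d\times r}$ and $\xi(b)\in\mathbb R^d$, defined near $b=0$, such that $L(b)L(b)^\top\in\mathcal C$, the first row of $L(b)$ is $e_1^\top$, and*

$$L(b)^\top\xi(b)=0,\qquad L'(0)^\top\xi(0)=e_1.$$

For full covariances in the plane, one can take $L(b)=(1,b)^\top$ and $\xi(b)=(-b,1)$.

*Proof.* If $A,A'\in\mathcal C$ have the same range, then $A\pm tA'\in\mathcal C$ for small $t$. So an extreme ray is determined by its range (cf. Ramana & Goldman, 1995). The closed pointed cone $\mathcal C$ is generated by its extreme rays, and (A2) therefore implies that infinitely many ranges occur.

The members of $\mathcal C$ of a given rank form a semialgebraic set, which is a finite union of connected smooth manifolds (Bochnak et al., 1998). On one of these manifolds the range is not constant. Hence there is a smooth curve $\Sigma(b)\in\mathcal C$ of constant rank $r$ whose range has nonzero derivative at $b=0$.

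Let the columns of $Q$ be a basis for the range of $\Sigma(0)$. Then $L=\Sigma Q(Q^\top\Sigma Q)^{-1/2}$ is smooth near zero and satisfies $LL^\top=\Sigma$. Since the range has nonzero derivative, some $\xi(0)\in\ker\Sigma(0)$ has $L'(0)^\top\xi(0)\ne0$. By scaling $\xi(0)$ and multiplying $L$ on the right by a fixed orthogonal matrix, we make this vector $e_1$. Let $\xi(b)$ be the projection of $\xi(0)$ onto $\ker\Sigma(b)$.

Choose $\zeta$ with $L(0)^\top\zeta=e_1$, and put $v(b)=L(b)^\top\zeta$. Take smooth orthogonal matrices $O(b)$ with $O(0)=\mathbf I$ and $O(b)e_1=v/\|v\|$. Replacing $L$ by $LO/\|v\|$ preserves the other required properties and makes $L(b)^\top\zeta=e_1$ for all small $b$. Now use $\langle\zeta,z\rangle$ as the first coordinate. □

## S3. Proofs of the Lower Bounds

For a linear predictor $F(z)=\langle w,z\rangle$, the maximizer in (1) is

$$z^*=\mu+R\,\Sigma w/\sqrt{w^\top\Sigma w}. \tag{7}$$

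### Proof of Theorem 3

**Part i.** Put $s=\sqrt d\log(3\sqrt d/\delta)$. Draw $n$ independent uniform points $c_1,\dots,c_n$ in a cubic torus whose volume $V$ satisfies

$$V/n=\tfrac12e^{-s}\big(2\pi e(1+\rho^2)\big)^{d/2}.$$

Let $U$ be a standard Gaussian conditioned on $\|U\|^2\le d$, an event of probability at least $1/2$. Take $\Sigma=\mathbf I$ and $\mu=c_j+\rho U$, with $j$ uniform. Let $F(z)$ be minus the distance from $z$ to the nearest $c_j$.

The density $f$ of $W=\rho U+N$ is at most twice that of $N(0,(1+\rho^2)\mathbf I)$. Let $f_V$ be its periodization. Jensen's inequality over the points other than $c_j$ gives

$$\mathbb E\,\mathrm{KL}(\psi)\le\mathbb E\log\big(1+(V/n)f_V(W)\big).$$

As $n\to\infty$, $f_V$ converges boundedly to $f$. We use $\log(1+x)\le x^\theta/\theta$ with $\theta=d^{-1/2}$. The limit of the right side is at most

$$\frac2\theta e^{-\theta s}\,\mathbb Ee^{\theta(d-\chi_d^2)/2}\le2e^{1/4}\sqrt d\,e^{-s/\sqrt d}<\delta.$$

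Fix a large $n$ and points for which $\mathrm{KL}(\psi)<\delta$.

Moving from $\mu$ toward the nearest $c_j$ reaches a maximizer $z^*$ within distance $\rho\sqrt d-R=\sqrt d/\rho$ of that point. Since Gaussians maximize entropy at a given second moment, the entropy of $Z^*$ on the torus is at most $\log n+\frac d2\log(2\pi e(1+\rho^{-2}))$. Therefore

$$\mathrm{KL}(\psi^*)\ge\frac d2\log\frac{1+\rho^2}{1+\rho^{-2}}-s-\log2=\Gamma-s-\log2.$$

Lemma 1 completes this part.

**Part ii.** Let $n=\lfloor d/2\rfloor$ and $F(z)=\sum_iz_i$. For $a\in[-\frac12,\frac12]^n$, put

$$\Sigma(a)=\operatorname{diag}(1+a_1,1-a_1,\dots,1+a_n,1-a_n),$$

with a final entry $1$ if $d$ is odd. Along the orthonormal vectors $f_i=(e_{2i-1}-e_{2i})/\sqrt2$, the posterior noise is standard Gaussian for every $a$. By (7), revision moves the $f_i$-coordinate by $\sqrt{2/d}\,Ra_i$.

By Kashin (1977), $\mathbb R^n$ has a subspace of dimension $k=\lceil n/2\rceil$ on which the orthogonal projection of $[-1,1]^n$ contains the ball of radius $c_0\sqrt n$, for an absolute constant $c_0\in(0,1]$. Identify it with a subspace $E$ of the span of the $f_i$. By choosing $a$, we can give the revision any $E$-component of length at most $c_0R/3$.

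Place the periodic model of part i in $E$, with radius $c_0R/3$, and choose $a$ to reproduce its displacements. Make the $E^\perp$-component of $\mu$ independent and uniform on a torus. That component of the code remains uniform and independent both before and after revision, so the two relative entropies are those of the $k$-dimensional model. Since $d/5\le k\le d$, concavity gives

$$k\operatorname{arsinh}\frac{c_0R}{6\sqrt k}\ge\frac{c_0}{15}\Gamma.$$

Apply Lemma 1. □

### Proof of Theorem 4

We start with the converse. The Neyman–Pearson lemma shows that moving a Gaussian by at most $R$ standard deviations raises the probability of a set from $p$ to at most $\Phi(\Phi^{-1}(p)+R)$. This function is increasing and concave. Averaging over $x$, we see that (4) forces $q_Z(B)\ge\beta$. If $\beta\ge\epsilon$, data processing gives $G\ge\beta\log(\beta/\epsilon)-\beta$. Otherwise the claim is trivial.

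For the construction, let $\phi$ be the standard normal density. Choose a compact interval $J$ whose left endpoint is slightly below $-\Phi^{-1}(\beta)$ and whose right endpoint is large. With $\beta_1=\int_J\phi$, we can arrange that

$$\Pr(N_1+R\in J)>\Phi(\Phi^{-1}(\beta)+R),\qquad \beta_1\log\Big(1+\frac{18\beta_1}\epsilon\Big)<\beta\log\Big(1+\frac{20\beta}\epsilon\Big). \tag{8}$$

Let $f=(\gamma/\phi)\mathbf 1_J$, with $\gamma$ chosen so that $f$ is a probability density. We will make the posteriors overlap heavily where $N_1\in J$, and average to a nearly uniform density elsewhere. There are three large integer parameters. Limits are taken in the order $\lambda\to\infty$, then $n\to\infty$, then $k\to\infty$.

**Step 1: A branching process for each $t\in\mathbb R$.** Independently draw $\theta$ uniformly from $\mathbb R/\mathbb Z$, $t_0$ from $f$, and $s_1,\dots,s_k$ uniformly from $[0,1]$. Define the offspring count

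$$\nu=\#\{i:\theta-s_i(t-t_0)\in[0,1/k]\bmod1\}.$$

It has mean one. Its variance is $\sigma^2(t)=\mathbb E\nu(\nu-1)=(f*w_k)(t)$, where

$$w_k(x)=(k-1)\,\mathbb E\big(1-k\operatorname{dist}((s_1-s_2)x,\mathbb Z)\big)_+.$$

The density of $(s_1-s_2)x$ is triangular with height $1/|x|$, and its periodization is at most $1+1/|x|$. Hence

$$w_k(x)\le\min\Big(k,1+\frac1{|x|}\Big),\qquad w_k(x)\ge\Big(1-\frac1k\Big)\Big(\frac1{|x|}-\frac1{kx^2}\Big)\quad\text{for }|x|\ge\frac1k.$$

Integrating these bounds shows that, except at the endpoints of $J$,

$$\frac{\sigma^2(t)}{2\log k}\longrightarrow f(t). \tag{9}$$

For large $k$, this ratio is uniformly bounded on $\mathbb R$ and uniformly bounded away from zero on $J$.

Let $Y$ be the size of generation $n$ in the Galton–Watson process with this offspring law. Then

$$\mathbb EY=1,\qquad \mathbb EY^2=1+n\sigma^2(t),\qquad \Pr(Y>0)\le\frac{2+o(1)}{n\sigma^2(t)}. \tag{10}$$

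The last bound is Kolmogorov's estimate, and it is uniform on $J$ for fixed $k$. Indeed, the survival probabilities $p_n(t)$ are continuous and decrease to zero, so they converge uniformly by Dini's theorem. Bonferroni's inequality, applied to $p_{n+1}=\mathbb E[1-(1-p_n)^\nu]$, gives

$$p_{n+1}^{-1}\ge p_n^{-1}+\tfrac12\sigma^2(1-kp_n/3),$$

and summing over large $n$ proves the bound.

**Step 2: Posteriors that realize these processes.** Take $L$ and $\xi$ from Lemma 2, and let $\bar L,\bar\xi$ denote their last $d-1$ rows. Work on the torus $(\mathbb R/|J|\mathbb Z)\times\mathbb T$, where $|J|$ is the length of $J$ and $\mathbb T=(\mathbb R/\lambda\mathbb Z)^{d-1}$. Set $F(z)=z_1$.

Consider the $k$-ary tree of depth $n$. Give each internal vertex $v$ independent copies $\theta_v,t_v$ of $\theta,t_0$. Give each non-root vertex $w$ an independent uniform $s_w\in[0,1]$. Put $b_{\rm root}=0$. If $v$ has depth $l-1$ and $w$ is a child of $v$, put

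$$b_w=b_v+s_w\lambda^{-l},$$

and let $\eta_v$ be a point of $\lambda^{-1}\mathbb Z^{d-1}$ nearest to $\lambda^l\bar\xi(b_v)$. For each leaf $\omega$, let $E_\omega$ be the set of $y\in\mathbb T$ such that

$$\langle\eta_v,y\rangle+\theta_v+s_wt_v\in[0,1/k]\bmod1 \tag{11}$$

for every edge $(v,w)$ on the path to $\omega$.

Draw an independent uniform offset $c\in\mathbb R/|J|\mathbb Z$. For each $\omega$ and each $y\in E_\omega$, create a posterior with mean $(c,y)$ and covariance $L(b_\omega)L(b_\omega)^\top$. Weight these posteriors by the uniform probability measure on $\mathbb T$. For now, the covariances are singular and the weights are not normalized.

A sample with noise $g\in\mathbb R^r$ has first coordinate $c+t$, where $t=g_1$. Given $g$, its remaining coordinates have weighted density

$$\widetilde Y(g,y)=\#\{\omega:y-\bar L(b_\omega)g\in E_\omega\}.$$

For an edge $(v,w)$ as above on the path to $\omega$, we have $b_\omega-b_v=\lambda^{-l}(s_w+O(1/\lambda))$. All the $b$'s are $O(1/\lambda)$. The identities in Lemma 2 therefore give

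$$\langle\eta_v,\bar L(b_\omega)g\rangle=-\lambda^l\xi_1(b_v)\,t+s_wt+O(\|g\|/\lambda).$$

So at the point $y-\bar L(b_\omega)g$, condition (11) becomes

$$\theta_v'-s_w(t-t_v)+O(\|g\|/\lambda)\in[0,1/k]\bmod1, \tag{12}$$

where $\theta_v'=\theta_v+\langle\eta_v,y\rangle+\lambda^l\xi_1(b_v)t$.

Let $Y(t,y)$ count the leaves whose paths satisfy (12) with the error terms deleted. For fixed $(t,y)$, the $\theta_v'$ are independent and uniform, even conditionally on all the $s_w$ and $t_v$. Thus $Y(t,y)$ has exactly the Galton–Watson law of Step 1. Both counts are at most $k^n$, and a union bound gives

$$\Pr\big(\widetilde Y(g,y)\ne Y(g_1,y)\big)\le C_{k,n}\|g\|/\lambda. \tag{13}$$

As $\lambda\to\infty$, we may therefore replace $\widetilde Y$ by $Y$ in the mean-square calculations below.

**Step 3: Averaging independent copies.** Define $S$ by $|J|S\gamma/\beta_1=6/\epsilon$. Average $n'=\lceil2n\log k/S\rceil$ independent copies of Step 2. With $Y$ in place of $\widetilde Y$, copy $j$ has density

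$$\sum_{t\equiv z_1-c_j\ (\mathrm{mod}\ |J|)}|J|\,\phi(t)\,Y_j(t,y)$$

at $(z_1,y)$. Write the average as $\beta_1\psi_1+(1-\beta_1)\psi_0$, where $\psi_1$ collects the terms with $t\in J$ and $\psi_0$ the rest. Each copy contributes exactly one term to $\psi_1$, almost surely. At each point, both $\psi_0$ and $\psi_1$ are averages of independent variables with mean one.

By (9) and (10),

$$\mathbb E\|\psi_1-1\|_2^2\le\frac{|J|}{n'\beta_1^2}\int_J\phi^2(1+n\sigma^2)\longrightarrow\frac{|J|S\gamma}{\beta_1}=\frac6\epsilon.$$

The sums $\sum_t|J|\phi(t)$ are bounded uniformly in the offset. So Cauchy–Schwarz gives

$$\mathbb E\|\psi_0-1\|_2^2\le\frac{C_J}{n'}\int_{J^c}\phi\,(1+n\sigma^2)\longrightarrow0.$$

Define

$$B_0=\bigcup_j\{(c_j+t,y):t\in J,\ Y_j(t,y)>0\}.$$

Again by (9) and (10),

$$\limsup\mathbb E|B_0|\le\frac1{|J|}\int_J\frac{2}{Sf}=\frac{2\beta_1}{|J|S\gamma}=\frac\epsilon3.$$

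By (7), revision adds $RL(b_\omega)e_1$ to the mean. This has the same effect as replacing the noise $N$ by $g=N+Re_1$. A revised sample with $g_1\in J$ can miss $B_0$ only where $\widetilde Y_j>0$ and $Y_j=0$. By (13), the expected weight of such samples tends to zero.

Markov's inequality now provides realizations for which, simultaneously,

$$|B_0|\le0.9\epsilon,\qquad \|\psi_1-1\|_2^2\le18/\epsilon,\qquad \|\psi_0-1\|_2=o(1),$$

and the weight just described is $o(1)$. Indeed, the first two conditions fail with limiting probabilities at most $10/27$ and $1/3$. By (13), we may take these statements to refer to the actual densities, defined using $\widetilde Y$.

**Step 4: The gap.** The actual densities $\psi_0$ and $\psi_1$ both integrate to the total weight, which is therefore $1+o(1)$. Normalize them, and put $\psi=\beta_1\psi_1+(1-\beta_1)\psi_0$. Jensen's inequality gives

$$\mathrm{KL}(\psi)\le\beta_1\log\int\psi_1\psi+(1-\beta_1)\log\int\psi_0\psi\le\beta_1\log\Big(1+\frac{18\beta_1}\epsilon\Big)+o(1).$$

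Step 3 also gives $\int_{B_0}\psi^*\ge\Pr(N_1+R\in J)-o(1)$.

Finally, add a small multiple of a fixed positive definite member of $\mathcal C$ to every covariance. This convolves $\psi$ with a Gaussian, so it does not increase $\mathrm{KL}(\psi)$. There are finitely many leaves, each contributes an absolutely continuous law, and its displacement (7) varies continuously. So $\psi^*$ changes by arbitrarily little in total variation.

We now have a periodic model. Undo the change of coordinates in Lemma 2 and apply Lemma 1. The strict inequalities in (8), together with $|B_0|\le0.9\epsilon$, absorb all the errors. □
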